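\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithmic,algorithm,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\dmu}{\,\mathrm d\mu}
\DeclareMathOperator{\osc}{osc}

\title{\LARGE \bf Dual Attainment in Combined Space Partitioning and
Network Flow Optimization: a Cut-Based Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the problem, introduced by Laurentin et al., of jointly
assigning a distributed demand to the endpoints of a network and routing the
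flow that serves it. Their duality theorem leaves open when the dual has a
maximizer, although their reconstruction of the optimal solution requires one.
We settle this question with a necessary and sufficient condition on the
saturated cuts of the network. It holds for every finite demand measure and for
measurable assignment costs that may be unbounded or infinite. The condition
follows from a quantitative duality theorem, which bounds the gap left by prices
of a given range from above and below, with optimal constants. We then show that
a maximizer is not needed: the flows and cells induced by any prices are within
their total flow imbalance of an optimal solution of the relaxed problem. On a
network with $n$ nodes, this leads to an ascent method reaching accuracy
$\varepsilon$ after $O(n^3\log(1/\varepsilon))$ line searches, whatever the
costs. Closed-form examples show that attainment can fail and that the duality
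and error bounds are sharp.
\end{abstract}

\section{Introduction}

The operator of a large power or communication network must decide which
station serves each user, and how the backbone supplies the stations. Nodal
prices can coordinate these two decisions. Each user selects the station that is
cheapest after a price adjustment, and each link reacts to the price difference
between its ends. It is therefore important to know whether optimal prices
exist, how large they are, and what can be recovered from inexact ones.

Laurentin, Coirault, Moulay, Lesage-Landry and Le Ny~\cite{source} model this
situation by joining semi-discrete optimal transport
(SDOT)~\cite[Chapter 5]{PC} to a minimum-cost flow (MCF) problem. For a compact
domain and a lower semi-continuous cost, \cite[Theorem 1]{source} identifies the
value of the Kantorovich relaxation with the supremum of a concave function of
the prices. To recover a partition and a flow, they assume that this supremum is
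attained \cite[Assumption 3]{source}, and they leave explicit conditions for
attainment as an open question. The present work answers that question and
removes the assumption from the reconstruction.

Attainment has been studied in several neighbouring settings. For convex MCF
problems alone, it amounts to the existence of a feasible flow at which all arc
costs are subdifferentiable \cite[Chapter 8]{RockNet}. For transport between
fixed marginals, Borel costs that are finite almost everywhere are treated
in~\cite{BS}, while diverging prices appear in the vector-valued partition
problems of~\cite{Wolansky}. Closest to our setting is SDOT with storage
fees~\cite{CJP,BKfees}, to which the problem of~\cite{source} reduces when the
flows are eliminated. Bansil and Kitagawa prove duality and attainment there for
continuous costs on a compact set \cite[Theorem 3.3, Proposition 3.5]{BKfees}.
However, their dual prices only the endpoints, and we show that the full dual
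can lack a maximizer even when the assignment cost is zero. Their hypotheses
also exclude unbounded costs and forbidden assignments.

On the algorithmic side, \cite{source} uses a supergradient method and gives no
rate. Newton methods for SDOT converge quickly under regularity conditions on
the cost and the measure~\cite{KMT,Bansil}. For finite networks, scaling methods
reach a given accuracy on the flows in a number of steps that does not depend on
the convex arc costs~\cite{HS}. We obtain a guarantee of this last kind for the
coupled problem, by adapting the ascending-price technique developed for market
equilibria in~\cite{DM,BGH}.

We make three contributions. First, we strengthen the duality theorem
of~\cite{source} to a sharp two-sided estimate, from which we deduce an exact
criterion for attainment and the size of the optimal prices. The argument rests
on the property called L-concavity in discrete convex analysis, and borrows the
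level-set technique of the proximity theorems of that theory~\cite{Murota}.
Second, we describe all optimal solutions without assuming attainment, and prove
a sharp error bound valid at arbitrary prices. The bound combines the cycle
arguments used for network sensitivity in~\cite{GV} and for the stability of
Laguerre cells in~\cite{BKstab}. Third, we show that the algorithm
of~\cite{source} finds the optimal flows and cells even when its prices diverge,
and we give an alternative whose linear rate depends only on the number of nodes.

Section~\ref{sec:form} recalls the problem. Section~\ref{sec:char} states the
duality and reconstruction results, whose proofs are in the Appendix. The
algorithms are analyzed in Section~\ref{sec:algo}. Section~\ref{sec:ex} works
out examples, and Section~\ref{sec:concl} concludes.

\section{Problem formulation}\label{sec:form}

The demand is a finite non-negative measure $\mu$ on a measurable space $X$.
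The network is a directed graph $G=(\cN,\cA)$ with $n=|\cN|\ge2$ nodes, supplies
$s_i\in\R$, and a nonempty set $\cS\subset\cN$ of endpoints. Endpoint $i$ serves
the location $x$ at unit cost $c(x,i)\in\R\cup\{+\infty\}$. Arc $(i,j)$ carries
a flow $p_{ij}$ in a bounded interval $[a_{ij},b_{ij}]$, at cost
$c_{ij}(p_{ij})\in\R\cup\{+\infty\}$. The net outflow at node $i$ is
\[
(\operatorname{div}p)_i=\sum_{(i,j)\in\cA}p_{ij}-\sum_{(j,i)\in\cA}p_{ji}.
\]
The problem of~\cite{source} is to find a measurable map $T:X\to\cS$ and a flow
$p$ solving
\begin{subequations}\label{MP}
\begin{align}
\inf_{T,p}\;&\int_X c(x,T(x))\dmu+\sum_{(i,j)\in\cA}c_{ij}(p_{ij})\\
\text{s.t. }&(\operatorname{div}p)_i+\mu(T^{-1}(i))=s_i,\quad\forall\,i\in\cN,\\
&a_{ij}\le p_{ij}\le b_{ij},\quad\forall\,(i,j)\in\cA.
\end{align}
\end{subequations}

We call any subset $U\subset\cN$ a \emph{cut}. Its complement is $\bar U$ and
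its indicator vector is $\one_U$. The arcs leaving and entering $U$ form the
sets $\delta^+(U)$ and $\delta^-(U)$. For $y\in\R^n$ we write
$y[U]=\sum_{i\in U}y_i$ and $\osc y=\max_iy_i-\min_iy_i$. With
$\min\emptyset=+\infty$, let
\[
c(x,U)=\min_{i\in U\cap\cS}c(x,i),\quad X_U=\{x:c(x,U)<\infty\}.
\]
Thus $X_U$ is the region that $U$ is able to serve. The following hypotheses are
in force throughout.

\begin{assumption}\label{as:main}
The data satisfy:
\begin{enumerate}[(a)]
\item Each $c(\cdot,i)$ is measurable, and $c(\cdot,\cS)$ is $\mu$-integrable.
\item Each $c_{ij}$ is convex, lower semi-continuous, and finite at some point
of $[a_{ij},b_{ij}]$.
\item Supply and demand balance, i.e., $s[\cN]=\mu(X)$.
\end{enumerate}
\end{assumption}

We need no topology on $X$ and do not assume feasibility. Every instance allowed
by \cite[Assumption 1]{source} is covered, except the trivial ones in which the
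objective and the dual function are identically $+\infty$. After discarding a
null set, $c(\cdot,\cS)$ is finite everywhere. We also shrink each
$[a_{ij},b_{ij}]$ to the closure of the part on which $c_{ij}$ is finite. This
changes neither the solutions of finite cost nor the dual function below.

\section{Characterization of an Optimal Solution}\label{sec:char}

\subsection{Kantorovich Relaxation and Attainment in its Dual}

The relaxation allows the demand at a location to be shared among endpoints. By
the Radon--Nikodym theorem, a transport plan with first marginal $\mu$ is
described by measurable shares $\rho_i(x)\ge0$ with $\sum_{i\in\cS}\rho_i=1$. We
set $\rho_i=0$ for $i\notin\cS$. Let $Z$ be the set of pairs $z=(\rho,p)$ with
$p$ within its bounds. With $0\cdot\infty=0$, the cost and the \emph{residual}
of $z$ are
\begin{align*}
J(z)&=\sum_{i\in\cS}\int_X c(x,i)\rho_i(x)\dmu+\sum_{(i,j)\in\cA}c_{ij}(p_{ij}),\\
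g(z)_i&=s_i-(\operatorname{div}p)_i-\int_X\rho_i\dmu .
\end{align*}
The components of a residual sum to zero. The relaxed problem is
\begin{equation}\label{KP}
V=\inf\{J(z):z\in Z,\ g(z)=0\}.
\end{equation}
Minimizing $J(z)+\langle\psi,g(z)\rangle$ over $Z$, for prices $\psi\in\R^n$,
gives the dual function
\begin{align}
q(\psi)&=\int_X\min_{i\in\cS}\{c(x,i)-\psi_i\}\dmu+\langle\psi,s\rangle
\label{eq:q}\\
&\quad+\sum_{(i,j)\in\cA}\min_{p\in[a_{ij},b_{ij}]}
\{c_{ij}(p)-(\psi_i-\psi_j)p\}.\nonumber
\end{align}
It is finite and concave, hence continuous, and it is unchanged when a constant
is added to all prices. The gap left by prices of range at most $R$ is
\[
D(R)=V-\max_{\osc\psi\le R}q(\psi).
\]

We compare $D$ with a quantity involving only prices that take two values:
\begin{equation}\label{eq:Delta}
\Delta(t)=\max_{U\subset\cN}\ \sup_{u\ge t}\ \{q(u\one_U)-q(t\one_U)\},
\quad t\ge0.
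\end{equation}
The functions $t\mapsto q(t\one_U)$ are explicit in the data,
see~\eqref{eq:ray}. Define also the \emph{slack} of a cut,
\[
\sigma(U)=\sum_{\delta^+(U)}b_{ij}-\sum_{\delta^-(U)}a_{ij}+\mu(X_U)-s[U].
\]
This is the most that $U$ can export or deliver, minus its supply. A cut is
\emph{saturated} if $\sigma(U)=0$. It is \emph{regular} if there is a finite
$t\ge0$ such that
\begin{subequations}\label{eq:reg}
\begin{align}
c(x,U)&\le c(x,\bar U)+t&&\text{a.e. on }X_U,\label{eq:rega}\\
c_{ij}(b_{ij})&\le c_{ij}(p)+t(b_{ij}-p)&&\text{on }\delta^+(U),\label{eq:regb}\\
c_{ij}(a_{ij})&\le c_{ij}(p)+t(p-a_{ij})&&\text{on }\delta^-(U),\label{eq:regc}
\end{align}
\end{subequations}
for all $p\in[a_{ij},b_{ij}]$. In words, a finite price advantage is enough for
$U$ to attract all the demand it can serve and to export at full capacity. Our
main result is proved in Appendix~\ref{app:main}.

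\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, the following hold.
\begin{enumerate}[(i)]
\item $V=\sup_\psi q(\psi)$, and \eqref{KP} has a minimizer if $V<\infty$.
\item For every $R\ge0$, we have in $[0,+\infty]$
\begin{equation}\label{eq:main}
\Delta(R)\le D(R)\le(n-1)\,\Delta\Big(\frac R{n-1}\Big).
\end{equation}
\item $V<\infty$ if and only if all slacks are non-negative and, for every
saturated cut $U$,
\begin{equation}\label{eq:finite}
\int_{X_U}\!c(x,U)\dmu+\!\sum_{\delta^+(U)}\!c_{ij}(b_{ij})
+\!\sum_{\delta^-(U)}\!c_{ij}(a_{ij})<\infty.
\end{equation}
\item The function $q$ has a maximizer if and only if all slacks are
non-negative and every saturated cut is regular. In that case
$\tau=\min\{t\ge0:\Delta(t)=0\}$ exists, and the smallest range $R^*$ of a
maximizer satisfies
\begin{equation}\label{eq:range}
\tau\le R^*\le(n-1)\tau .
\end{equation}
\end{enumerate}
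\end{theorem}

Part (i) is \cite[Theorem 1]{source} without its topological hypotheses, and
follows from standard convex duality. The new content is in parts (ii)--(iv).
For every $n$, each inequality in \eqref{eq:main} and \eqref{eq:range} can be an
equality, see Section~\ref{sec:sharp}. The condition $\sigma\ge0$ is a cut
condition in the manner of Gale~\cite{Gale}, and
\eqref{eq:regb}--\eqref{eq:regc} correspond to the MCF criterion
of~\cite{RockNet}. The next corollary simplifies the test in (iv).

\begin{corollary}\label{cor}
Suppose that $V<\infty$.
\begin{enumerate}[(i)]
\item Let $\emptyset=U_0\subsetneq\dots\subsetneq U_m=\cN$ be any maximal chain
of saturated cuts. Then $q$ has a maximizer if and only if
$U_1,\dots,U_{m-1}$ are regular. In particular, it has one if only $\emptyset$
and $\cN$ are saturated.
\item Suppose that each $c_{ij}$ is $M$-Lipschitz on $[a_{ij},b_{ij}]$, and that
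$|c(x,i)-c(x,j)|\le M$ whenever both costs are finite. Then $q$ has a maximizer
of range at most $(n-1)M$.
\end{enumerate}
\end{corollary}

At most $n-1$ cuts therefore need to be tested for regularity. The costs used in
both numerical experiments of~\cite{source} satisfy the hypotheses of part (ii).

\subsection{Reconstructing the Primal Solution Without a Maximizer}

Optimal prices may fail to exist, but they can always be replaced by prices
together with a priority order on the nodes, in the spirit of lexicographic
separation~\cite{MLS}. The following assumption gathers
\cite[Assumptions 2 and 4]{source}. We use it only where it is mentioned.

\begin{assumption}\label{as:unique}
For distinct $i,j\in\cS$ and $r\in\R$, the set where $c(x,i)$ and $c(x,j)$ are
finite and differ by $r$ is $\mu$-null. Each $c_{ij}$ is strictly convex where
it is finite.
\end{assumption}

\begin{proposition}\label{prop:rank}
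Suppose that $V<\infty$. There are ranks $\ell_i\in\{1,\dots,n\}$ and prices
$\psi^*\in\R^n$ such that $z\in Z$ with $g(z)=0$ is optimal for \eqref{KP} if
and only if both of the following hold.
\begin{enumerate}[(a)]
\item Almost every $x$ is served only by endpoints that have the highest rank
among those with $c(x,i)<\infty$, and that minimize $c(x,i)-\psi_i^*$ within
this rank.
\item We have $p_{ij}=b_{ij}$ if $\ell_i>\ell_j$, and $p_{ij}=a_{ij}$ if
$\ell_i<\ell_j$. If $\ell_i=\ell_j$, then $p_{ij}$ attains the corresponding
minimum in \eqref{eq:q} at $\psi^*$.
\end{enumerate}
Under Assumption~\ref{as:unique}, (a) and (b) determine a unique pair
$(T^*,p^*)$ up to null sets, and it solves \eqref{MP} with cost $V$. If $\mu$ is
atomless, \eqref{MP} has a solution of cost $V$ even without
Assumption~\ref{as:unique}.
\end{proposition}

This removes the attainment hypothesis from \cite[Proposition 1]{source}. The
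proof is in Appendix~\ref{app:rank}.

In a computation, only inexact prices are available. We call $z\in Z$ a
\emph{response} to $\psi$ if it minimizes $J+\langle\psi,g\rangle$ over $Z$.
Equivalently, its flows attain the minima in \eqref{eq:q}, and each $\rho_i$
vanishes almost everywhere outside the Laguerre cell
\[
\mathrm{Lag}_i(\psi)=\{x:c(x,i)-\psi_i\le c(x,j)-\psi_j,\ \forall\,j\in\cS\}.
\]
Responses always exist and have finite cost. The next theorem, proved in
Appendix~\ref{app:error}, shows that their residual certifies their accuracy.

\begin{theorem}\label{thm:error}
Suppose that $V<\infty$. Let $z=(\rho,p)$ be a response to some $\psi\in\R^n$,
and let $\varepsilon=\frac12\|g(z)\|_1$.
\begin{enumerate}[(i)]
\item There is an optimal solution $(\rho^*,p^*)$ of \eqref{KP} with
\begin{equation}\label{eq:error}
\|p-p^*\|_\infty\le\varepsilon,\quad
\max_{i\in\cS}\int_X|\rho_i-\rho_i^*|\dmu\le2\varepsilon .
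\end{equation}
\item There are constants $\varepsilon_0,C>0$, independent of $\psi$ and $z$,
such that if $\varepsilon\le\varepsilon_0$, then for all $R\ge0$,
\begin{equation}\label{eq:cost}
V-D(R)-R\varepsilon\le J(z)\le q(\psi)+C\varepsilon .
\end{equation}
In particular, $J(z)$ and $q(\psi)$ tend to $V$ as $\varepsilon\to0$.
\end{enumerate}
\end{theorem}

The constants in \eqref{eq:error} are optimal and do not depend on the network,
the measure or the costs. Under Assumption~\ref{as:unique}, the second bound
says that the symmetric difference between $\mathrm{Lag}_i(\psi)$ and the
optimal cell of $i$ has mass at most $\|g(z)\|_1$.

\section{Distributed Algorithms}\label{sec:algo}

Throughout this section $V<\infty$. If $z$ is a response to $\psi$, then for all
$\varphi\in\R^n$,
\begin{equation}\label{eq:super}
q(\varphi)\le J(z)+\langle\varphi,g(z)\rangle
=q(\psi)+\langle\varphi-\psi,g(z)\rangle ,
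\end{equation}
so $g(z)$ is a supergradient of $q$ at $\psi$. Every residual satisfies
$\|g\|_2\le\|g\|_1\le K$, where
\[
K=\|s\|_1+\mu(X)+2\sum_{(i,j)\in\cA}\max\{|a_{ij}|,|b_{ij}|\}.
\]

\subsection{Supergradient Ascent Without a Maximizer}

The algorithm of~\cite{source} computes a response $z^k$ to $\psi^k$ and sets
\begin{equation}\label{eq:sg}
\psi^{k+1}=\psi^k+\gamma_k\,g(z^k),
\end{equation}
where $\gamma_k>0$, $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.

\begin{proposition}\label{prop:sg}
The iterates \eqref{eq:sg} satisfy $q(\psi^k)\to V$. Under
Assumption~\ref{as:unique}, the flows converge to $p^*$ and the assignment maps
converge to $T^*$ in measure, whether or not $q$ has a maximizer.
\end{proposition}

\begin{proof}
By \eqref{eq:super}, for every $\varphi$ and $m<l$,
\begin{equation}\label{eq:fejer}
2\sum_{k=m}^{l-1}\gamma_k\big(q(\varphi)-q(\psi^k)\big)
\le\|\psi^m-\varphi\|_2^2+K^2\sum_{k\ge m}\gamma_k^2 .
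\end{equation}
Hence $e_k=V-q(\psi^k)$ has $\liminf e_k=0$. Also,
$|e_{k+1}-e_k|\le K^2\gamma_k$. Suppose that $\limsup e_k>3\eta>0$. Then there
are arbitrarily large $m<l$ with $e_m\le\eta$, $e_l>3\eta$, and $e_k>\eta$ for
$m<k\le l$. Let $m'$ be the last index before $l$ with $e_{m'}\le2\eta$, so that
$K^2\sum_{k=m'}^{l-1}\gamma_k>\eta$. As in last-iterate analyses such
as~\cite{SZ}, take $\varphi=\psi^m$ in \eqref{eq:fejer}. All terms on the left
are non-negative, and those with $k>m'$ contribute at least
$2\eta(\eta/K^2-\gamma_{m'})$. The right side tends to zero as $m\to\infty$,
which is a contradiction. Thus $e_k\to0$. The convergence of the responses holds
along any maximizing sequence, as shown in Appendix~\ref{app:rank}.
\end{proof}

\subsection{Cut Ascent and its Implementation}

The convergence of \eqref{eq:sg} can be very slow, see
Section~\ref{sec:fail}. Theorem~\ref{thm:main} suggests raising the prices of a
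whole cut at once. Such a step can only move residual out of the cut.

\begin{lemma}\label{lem:step}
Let $z$ be a response to $\psi$ with residual $g$, and let $0<\theta<g[U]$.
There are $t\ge0$ and a response $z'$ to $\psi+t\one_U$ whose residual $g'$
satisfies
\begin{equation}\label{eq:step}
g'\le g\text{ on }U,\quad g'\ge g\text{ on }\bar U,\quad g'[U]=g[U]-\theta .
\end{equation}
\end{lemma}

\begin{proof}
Define, with values in $[-\infty,+\infty]$,
\begin{equation}\label{eq:d}
d_\psi(x)=\min_{i\in U\cap\cS}\{c(x,i)-\psi_i\}
-\min_{j\in\bar U\cap\cS}\{c(x,j)-\psi_j\}.
\end{equation}
For $x\in X_U$, let $i(x)$ be the least index attaining the first minimum. For
$t\ge0$, modify $z$ into $z^+(t)$ as follows. Wherever $d_\psi(x)\le t$, move all
shares held outside $U$ to $i(x)$. On the arcs of $\delta^+(U)$ take the largest
minimizer in \eqref{eq:q} at $\psi+t\one_U$, and on those of $\delta^-(U)$ take
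the smallest. For $t>0$, define $z^-(t)$ in the same way, with $d_\psi(x)<t$ and
with ``largest'' and ``smallest'' exchanged. Set $z^-(0)=z$.

Both $z^\pm(t)$ are responses to $\psi+t\one_U$. Arc minimizers are monotone in
the price difference, so the residuals of $z^\pm(t)$ satisfy the two
inequalities in \eqref{eq:step}. Let $\theta^\pm(t)=g[U]-g(z^\pm(t))[U]$. The
extreme minimizers on an arc are the one-sided derivatives of the conjugate of
its cost restricted to $[a_{ij},b_{ij}]$. Therefore $\theta^+$ is nondecreasing
and right-continuous, with left limits $\theta^-$, and $\theta^-(0)=0$.

As $t\to\infty$, the flows across the cut tend to their bounds and the demand
served by $U$ tends to $\mu(X_U)$. Hence $\theta^+(t)\to g[U]+\sigma(U)>\theta$.
The least $t$ with $\theta^+(t)\ge\theta$ satisfies $\theta^-(t)\le\theta$, and a
convex combination of $z^-(t)$ and $z^+(t)$ gives $z'$.
\end{proof}

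Algorithm~\ref{alg} applies this step to the nodes with the largest residuals.
Selecting the cut at a gap in the sorted residuals, and measuring progress in
the Euclidean norm, are ideas from~\cite{DM,BGH}.

\begin{algorithm}[htbp]
\caption{Cut ascent}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} problem data, tolerance $\varepsilon>0$
\STATE \textbf{Initialization:} $\psi\gets0$, $z\gets$ any response to $\psi$
\WHILE{$\|g(z)\|_1>2\varepsilon$}
\STATE Sort the residuals. Let $w$ be the largest gap between consecutive
values, and $U$ the set of nodes above it
\STATE \label{line:search}Line search: find $t\ge0$ and a response $z'$ to
$\psi+t\one_U$ satisfying \eqref{eq:step} for some $\theta\in[w/4,w/2]$
\STATE $\psi\gets\psi+t\one_U$, $z\gets z'$
\ENDWHILE
\STATE \textbf{Output:} flows and shares $z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algo}
Under Assumption~\ref{as:main} with $V<\infty$, Line~\ref{line:search} always
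has a solution, and the residual after $k$ iterations satisfies
\[
\|g^k\|_2\le e^{-2k/n^3}\|g^0\|_2 .
\]
Algorithm~\ref{alg} stops within
$\lceil\frac{n^3}2\ln(1+\sqrt n\,K/\varepsilon)\rceil$ iterations, and its
output satisfies \eqref{eq:error} for some optimal solution of \eqref{KP}.
\end{theorem}

\begin{proof}
Since $g[\cN]=0$ and $g\neq0$, we have $w>0$ and
\[
g[U]=\frac1n\sum_{i\in U,\,j\in\bar U}(g_i-g_j)\ge\frac{n-1}n\,w\ge\frac w2 .
\]
So Lemma~\ref{lem:step} applies with $\theta=w/4$. For any step accepted on
Line~\ref{line:search}, \eqref{eq:step} gives
$\langle g,g'-g\rangle\le-\theta w$ and $\|g'-g\|_2^2\le2\theta^2$. Hence
\[
\|g'\|_2^2\le\|g\|_2^2-2\theta(w-\theta)\le\|g\|_2^2-\tfrac38w^2 .
\]
Numbering the nodes in sorted order,
\[
\|g\|_2^2=\frac1n\sum_{i<j}(g_i-g_j)^2
\le\frac{w^2}n\sum_{i<j}(j-i)^2\le\frac{n^3w^2}{12}.
\]
Thus $\|g'\|_2^2\le(1-4/n^3)\|g\|_2^2$. The remaining claims follow from
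$\|g\|_1\le\sqrt n\,\|g\|_2$ and Theorem~\ref{thm:error}.
\end{proof}

Theorem~\ref{thm:algo} does not use Assumption~\ref{as:unique}. It therefore
covers linear arc costs and finite sets of consumers, whose demand the
relaxation may split. For each trial value of $t$, the nodes compute flows and
cell masses as in~\cite{source}. Unlike \eqref{eq:sg}, the method also needs the
residuals to be sorted and summed, which can be done along a spanning tree when
$G$ is connected. The theorem counts line searches. Each is a scalar monotone
search, whose cost does depend on the data.

\section{Illustrative Examples}\label{sec:ex}

We first exhibit the two ways in which attainment can fail, and then show that
the constants in Theorems~\ref{thm:main} and~\ref{thm:error}(i) cannot be
improved.

\subsection{Networks Without Optimal Prices}\label{sec:fail}

Let $\mu$ be Lebesgue measure on $[0,1]$, $\cN=\cS=\{1,2\}$ and $s=(1,0)$. Take
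$c(x,1)=x^{-1/2}$, with $c(0,1)=+\infty$, and $c(x,2)=0$. There is one arc
$(2,1)$, with bounds $[0,1]$ and cost $p^2$. All demand must go to node~1, and
$V=2$. Assumptions 1, 2 and 4 of~\cite{source} hold, but the saturated cut
$\{1\}$ violates \eqref{eq:rega}. For $R\ge1$,
\[
D(R)=\Delta(R)=\int_0^1(x^{-1/2}-R)_+\,\mathrm dx=\frac1R .
\]
Every price vector sends a neighbourhood of $0$ to node~2. The optimal partition
is thus not a Laguerre partition, and the ranks in Proposition~\ref{prop:rank}
are needed.

Start \eqref{eq:sg} with $t_0=1$, where $t_k=\psi^k_1-\psi^k_2$. The misassigned
demand is $t_k^{-2}$, and $t_{k+1}=t_k+2\gamma_kt_k^{-2}$. Cubing gives
$t_k^3=6\sum_{l<k}\gamma_l+O(1)$. With the steps $\gamma_k=1/(1+0.01k)$ used
in~\cite{source}, the misassigned demand is asymptotic to $(600\ln k)^{-2/3}$.
In Algorithm~\ref{alg} it equals $g_1=w/2$, so it is at least halved at every
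iteration.

For the second mechanism, keep $\mu$, $\cN$ and $s$, and let $\cS=\{2\}$ and
$c\equiv0$. Use one arc $(1,2)$, with bounds $[0,1]$ and cost $-\sqrt{1-p}$. The
saturated cut $\{1\}$ now violates \eqref{eq:regb}, and $D(R)=1/(4R)$ for
$R\ge1/2$. Compactness of $X$ and continuity of $c$ therefore do not imply
attainment.

\subsection{Sharpness of the Bounds}\label{sec:sharp}

For $n=2$, the lower and upper bounds coincide in both \eqref{eq:main} and
\eqref{eq:range}. Adding isolated nodes with zero supply changes neither $D$ nor
$\Delta$, so the lower bounds are attained for every $n$.

For the upper bounds, take the path $1\to2\to\dots\to n$, with arc bounds
$[0,2]$ and arc costs $c_{i,i+1}(p)=p$. Let $s=(1,0,\dots,0)$, $\cS=\{n\}$,
$\mu(X)=1$ and $c\equiv0$. Then
\[
q(\psi)=\psi_1-\psi_n-2\sum_{i<n}(\psi_i-\psi_{i+1}-1)_+ .
\]
It follows that $D(R)=(n-1-R)_+$ and $\Delta(t)=(1-t)_+$. The upper bound in
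\eqref{eq:main} is an equality for every $R$, and $R^*=n-1=(n-1)\tau$. Moreover,
the response to $\psi=0$ has $p=0$ and $\varepsilon=1$, whereas all optimal
flows equal $1$. This gives equality in the first bound of \eqref{eq:error}.

Finally, let $\mu$ be Lebesgue measure on $[0,3]$, with three endpoints of unit
supply, no arcs, and $c(x,i)=(x-i+\frac12)^2$. For $0<\eta<1$, the prices
$(4\eta,2\eta,0)$ shift both optimal cell boundaries by $\eta$. Then
$\varepsilon=\eta$, and the middle cell gives equality in the second bound of
\eqref{eq:error}.

\section{Conclusion}\label{sec:concl}

Optimal prices for the combined partitioning and flow problem exist exactly when
no cut has negative slack and all saturated cuts are regular. The cuts also
control the size of these prices and the gap left by bounded ones. Whenever the
value is finite, optimal flows and shares can be certified and computed at a
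linear rate, with or without a dual maximizer. We do not know whether the factor
$n^3$ can be reduced, or whether a rate independent of the costs is possible
without network-wide aggregation.

\appendix
\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}
\label{app:main}

\emph{Part (i).} The set $Z$ is closed, bounded and convex in the Hilbert space
$\mathcal H=L^2(\mu;\R^{|\cS|})\times\R^{|\cA|}$, hence weakly compact. Up to a
constant, the assignment cost is the integral of the non-negative function
$\sum_i\rho_i(x)\,(c(x,i)-c(x,\cS))$. By Fatou's lemma, the convex function $J$
is lower semi-continuous, and hence weakly so. The map $g$ is affine and weakly
continuous.

It follows that $v(y)=\inf\{J(z):z\in Z,\ g(z)=y\}$ is convex and bounded below,
that the infimum is attained when finite, and that $v$ has compact sublevel
sets. Also, $v$ is finite at the residual of any response. A proper lower
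semi-continuous convex function equals its biconjugate
\cite[Theorem 12.2]{RockCA}. Since $q(\psi)=-v^*(-\psi)$, we obtain
$\sup q=v^{**}(0)=v(0)=V$.

The other parts rely on a diminishing-returns property, which is the form of
L-concavity~\cite{Murota} that we need.

\begin{lemma}\label{lem:mono}
Suppose that $\varphi_i-\varphi_j\ge\psi_i-\psi_j$ for all $i\in U$ and
$j\in\bar U$. Then, for every $u\ge0$,
\[
q(\varphi+u\one_U)-q(\varphi)\le q(\psi+u\one_U)-q(\psi).
\]
\end{lemma}

\begin{proof}
After adding a constant to $\varphi$, we have $\varphi\ge\psi$ on $U$ and
$\varphi\le\psi$ on $\bar U$. We compare the increments in \eqref{eq:q} term by
term. The linear term contributes $u\,s[U]$ to both sides, and arcs that do not
cross the cut contribute zero. The term of an arc joining $i\in U$ and
$j\in\bar U$, in either direction, is a concave function of $\psi_i-\psi_j$. Its
increment is therefore no larger at $\varphi$ than at $\psi$. With $d_\psi$ as
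in \eqref{eq:d}, the increment of the integrand at $\psi$ is
$-\min\{u,(u-d_\psi(x))_+\}$. This is nondecreasing in $d_\psi(x)$, and
$d_\varphi\le d_\psi$.
\end{proof}

\emph{Part (ii).} Let $\osc\psi\le R$. For any cut $U$ and $u\ge0$,
Lemma~\ref{lem:mono} with $\varphi=R\one_U$ gives
\begin{align*}
q((R+u)\one_U)-q(R\one_U)&\le q(\psi+u\one_U)-q(\psi)\\
&\le V-q(\psi).
\end{align*}
This proves $\Delta(R)\le D(R)$.

Next, let $\psi$ be arbitrary and $t=R/(n-1)$. Order the nodes by decreasing
price, and let $U_k$ consist of the first $k$ nodes. Up to an additive constant,
\begin{equation}\label{eq:levels}
\psi=\sum_{k=1}^{n-1}t_k\one_{U_k},\qquad t_k\ge0 .
\end{equation}
If $t_k>t$, let $\varphi$ be obtained by replacing $t_k$ with $t$. Then
$\varphi_i-\varphi_j\ge t$ for $i\in U_k$ and $j\notin U_k$. Comparing $\varphi$
with $t\one_{U_k}$ in Lemma~\ref{lem:mono}, for $u=t_k-t$, yields
\[
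q(\psi)-q(\varphi)\le q(t_k\one_{U_k})-q(t\one_{U_k})\le\Delta(t).
\]
The vector $\varphi$ is still of the form \eqref{eq:levels}, so the operation can
be repeated. After at most $n-1$ operations the range is at most $R$, and $q$
has decreased by at most $(n-1)\Delta(t)$. Taking the supremum over $\psi$ and
using (i) gives the upper bound.

\emph{Parts (iii) and (iv).} Substituting $t\one_U$ in \eqref{eq:q} gives, for
$t\ge0$,
\begin{equation}\label{eq:ray}
q(t\one_U)=-\sigma(U)\,t+H_U(t)+C_U,
\end{equation}
where $C_U\in\R$ does not depend on $t$ and
\begin{align*}
H_U(t)&=\int_{X_U}\min\{c(x,U),\,c(x,\bar U)+t\}\dmu\\
&\quad+\sum_{\delta^+(U)}\min_{p\in[a_{ij},b_{ij}]}\{c_{ij}(p)+t(b_{ij}-p)\}\\
&\quad+\sum_{\delta^-(U)}\min_{p\in[a_{ij},b_{ij}]}\{c_{ij}(p)+t(p-a_{ij})\}.
\end{align*}
Each term of $H_U$ is finite and nondecreasing, and is $o(t)$ as $t\to\infty$.
For the integral, this follows by dominated convergence: the integrand lies
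between $c(x,\cS)$ and $c(x,\cS)+t$, and is at most $c(x,U)<\infty$. For the
arcs, it holds because $c_{ij}$ is finite at points arbitrarily close to its
bounds. By monotone convergence and lower semi-continuity, each term increases
to the corresponding term of \eqref{eq:finite}. All terms equal their limits at
a given $t$ exactly when \eqref{eq:reg} holds for that $t$.

The concave function $t\mapsto q(t\one_U)$ therefore behaves in one of three
ways.
\begin{itemize}
\item If $\sigma(U)<0$, it tends to $+\infty$.
\item If $\sigma(U)>0$, it tends to $-\infty$, so it is bounded above and
eventually nonincreasing.
\item If $\sigma(U)=0$, it is nondecreasing. It is bounded exactly when
\eqref{eq:finite} holds, and eventually constant exactly when $U$ is regular.
\end{itemize}
By (ii) with $R=0$, $V$ is finite if and only if all these functions are bounded
above. This proves (iii).

We have $\Delta(t)=0$ if and only if all these functions are nonincreasing on
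$[t,\infty)$. The set of such $t$ is closed, and it is nonempty exactly under the
condition in (iv). If it is nonempty, then (ii) gives $D((n-1)\tau)=0$, so there
is a maximizer of range at most $(n-1)\tau$. Conversely, a maximizer of range
$R$ gives $\Delta(R)\le D(R)=0$, so the set is nonempty and $\tau\le R$. This
proves (iv).

\emph{Corollary~\ref{cor}.} Under the hypotheses of its part (ii), every $H_U$
is constant on $[M,\infty)$. Since $\sigma\ge0$, we get $\tau\le M$, and
\eqref{eq:range} applies.

For its part (i), note that $\emptyset$ and $\cN$ are always regular. Suppose
that all cuts of the chain satisfy \eqref{eq:reg} with a common $t$, and let $W$
be saturated. We must show that $W$ is regular. The function $\sigma$ is the sum
of a modular function, the directed cut function with weights $b_{ij}-a_{ij}$,
and the coverage function $\mu(X_U)$. It is thus submodular. As $\sigma\ge0$,
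saturated cuts are closed under union and intersection. Maximality of the chain,
applied to $(W\cap U_k)\cup U_{k-1}$, shows that $W$ is a union of layers
$U_k\setminus U_{k-1}$.

Fix a feasible $z$ of finite cost, and sum its balance equations over a
saturated cut $U$. This shows that $p=b$ on $\delta^+(U)$, that $p=a$ on
$\delta^-(U)$, and that almost all of $X_U$ is served inside $U$. An arc crossing
$W$ also crosses some $U_k$. If it does so in the same direction, its condition
in \eqref{eq:reg} is the same for both cuts. Otherwise $a_{ij}=b_{ij}$, and the
condition is trivial.

Finally, for $x\in X_W$ let $k$ be the first index with $x\in X_{U_k}$. Almost
every such $x$ is served inside both $W$ and the $k$-th layer, so this layer is
contained in $W$. Hence
\[
c(x,W)\le c(x,U_k)\le c(x,\cS)+t\le c(x,\bar W)+t ,
\]
and $W$ is regular. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

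Let $q(\psi^k)\to V$. Along a subsequence, every difference $\psi^k_i-\psi^k_j$
has a limit $\lambda_{ij}\in[-\infty,+\infty]$. Finiteness of $\lambda_{ij}$ is
an equivalence relation on $\cN$, and the infinite limits order its classes
totally. Choose ranks such that $\ell_i>\ell_j$ exactly when
$\lambda_{ij}=+\infty$. Fix a node $j$ in each class and set
$\psi_i^*=\lambda_{ij}$ on that class.

Let $(\rho,p)$ be optimal. Its residual vanishes, so
\[
V-q(\psi^k)=\sum_{i\in\cS}\int_X\alpha^k_i\rho_i\dmu+\sum_{(i,j)\in\cA}\beta^k_{ij},
\]
where
\begin{align*}
\alpha_i^k(x)&=\max_{j:\,c(x,j)<\infty}\{c(x,i)-c(x,j)-(\psi^k_i-\psi^k_j)\},\\
\beta_{ij}^k&=\max_{p'}\{c_{ij}(p_{ij})-c_{ij}(p')
+(\psi^k_i-\psi^k_j)(p'-p_{ij})\}
\end{align*}
are non-negative, and $p'$ ranges over $[a_{ij},b_{ij}]$. By Fatou's lemma,
$\liminf_k\alpha^k_i=0$ almost everywhere on $\{\rho_i>0\}$. At such points,
$c(x,i)$ is finite and $c(x,i)-c(x,j)\le\lambda_{ij}$ for every $j$ of finite
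cost, which is (a). Likewise, $\beta_{ij}^k\to0$. If $\lambda_{ij}=+\infty$, no
$p'>p_{ij}$ can have finite cost, so $p_{ij}=b_{ij}$. The case
$\lambda_{ij}=-\infty$ is symmetric, and for finite $\lambda_{ij}$ we pass to the
limit for each $p'$. This proves (b).

Conversely, $J(z)+\langle\psi^*,g(z)\rangle$ takes the same value at all $z$
satisfying (a) and (b). An optimal solution exists and is among them, so this
value is $V$. Every such $z$ with $g(z)=0$ is therefore optimal.

Under Assumption~\ref{as:unique}, (a) selects one endpoint $T^*(x)$ for almost
every $x$, and (b) selects one flow $p^*$. This pair must be the optimal solution
of \eqref{KP}, and so it solves \eqref{MP}. Moreover, for almost every $x$ and
$i=T^*(x)$, we have $c(x,i)-c(x,j)<\lambda_{ij}$ for all other $j$ of finite
cost. Along the subsequence, the responses thus eventually assign $x$ to
$T^*(x)$. Their flows converge to $p^*$, because the unique minimizer on an arc
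is continuous in the price difference, with limits $a_{ij}$ at $-\infty$ and
$b_{ij}$ at $+\infty$. The argument applies to every subsequence of $(\psi^k)$,
so the whole sequence of responses converges, as claimed in
Proposition~\ref{prop:sg}.

Finally, let $\mu$ be atomless and $(\rho,p)$ optimal. We use the theorem of
Dvoretzky, Wald and Wolfowitz~\cite{DWW}: given a finite atomless measure,
finitely many shares $\rho_i$ and finitely many integrable functions $f_l$, there
is a measurable partition $(E_i)$ with
$\int_{E_i}f_l\dmu=\int f_l\rho_i\dmu$ for all $i,l$. Split $X$ into countably
many measurable pieces, on each of which the set of endpoints of finite cost is
constant and their costs are bounded. On each piece, apply the theorem to the
shares of these endpoints, taking their costs and the constant $1$ as the
functions $f_l$. The resulting map has the same loads and cost as $\rho$, so
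together with $p$ it solves \eqref{MP}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:error}}\label{app:error}

\emph{Part (i).} Write $g=g(z)$. The optimal set of \eqref{KP} is nonempty,
closed and convex in $\mathcal H$. Let $z^*=(\rho^*,p^*)$ be its point nearest to
$z$. With $0/0=0$, define
\[
y_{ij}(x)=\frac{(\rho_i^*-\rho_i)_+\,(\rho_j-\rho_j^*)_+}
{\sum_l(\rho_l^*-\rho_l)_+}(x),\qquad i,j\in\cS .
\]
This is the share of $x$ that $i$ takes over from $j$. We have
$\sum_jy_{ij}=(\rho_i^*-\rho_i)_+$ and $\sum_jy_{ji}=(\rho_i-\rho_i^*)_+$.

Build a directed multigraph on $\cN$ carrying a positive flow, as follows. Each
$(i,j)\in\cA$ with $p^*_{ij}\ne p_{ij}$ gives an arc of value
$|p^*_{ij}-p_{ij}|$. It is directed from $i$ to $j$ if $p^*_{ij}>p_{ij}$, and
from $j$ to $i$ otherwise. Each pair with $Y_{ij}=\int y_{ij}\dmu>0$ gives an
\emph{exchange arc} from $i$ to $j$ of value $Y_{ij}$. Since $g(z^*)=0$, the net
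outflow at each node $i$ is $g_i$.

We claim that this multigraph has no directed cycle. Otherwise, take a simple
cycle, let $\eta>0$ be its smallest value, and define $h\in\mathcal H$ as
follows. For each network arc on the cycle, set
$h_{ij}=\eta\operatorname{sign}(p^*_{ij}-p_{ij})$. For each exchange arc from $i$
to $j$ on the cycle, add $\eta\,y_{ij}/Y_{ij}$ to the share component $i$ and
subtract it from the share component $j$.

Then $h\neq0$, and each component of $h$ lies pointwise between $0$ and the
corresponding component of $z^*-z$. The share components of $h$ sum to zero, so
$z+h$ and $z^*-h$ belong to $Z$. Because we followed a cycle, $g(z+h)=g$ and
$g(z^*-h)=0$. The assignment cost is linear and the arc costs are convex, so
\[
J(z+h)+J(z^*-h)\le J(z)+J(z^*).
\]
Since $z$ is a response and $z+h$ has the same residual, $J(z+h)\ge J(z)$. Thus
$z^*-h$ is optimal and strictly nearer to $z$ than $z^*$, a contradiction.

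An acyclic flow decomposes into simple paths from the nodes with $g_i>0$ to those
with $g_i<0$, of total value $\sum_i(g_i)_+=\varepsilon$. Hence the total value
leaving any node is at most $\varepsilon$, and so is the total value entering it.
Each of $|p^*_{ij}-p_{ij}|$, $\int(\rho^*_i-\rho_i)_+\dmu$ and
$\int(\rho_i-\rho^*_i)_+\dmu$ is therefore at most $\varepsilon$, which proves
\eqref{eq:error}.

\emph{Part (ii).} If $\osc\varphi\le R$, then \eqref{eq:super} gives
$q(\varphi)\le J(z)+R\varepsilon$. This is the first inequality in
\eqref{eq:cost}. Since $J(z)=q(\psi)-\langle\psi,g\rangle$, the second amounts to
$\langle\psi,g\rangle\ge-C\varepsilon$.

Choose $\varepsilon_0>0$ smaller than every positive slack. By \eqref{eq:ray} and
concavity, there is $\bar t\ge0$ such that
\[
q((\bar t+1)\one_U)-q(\bar t\one_U)<-\varepsilon_0
\]
for every unsaturated cut $U$. Write $\psi$ as in \eqref{eq:levels}, so that
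$\langle\psi,g\rangle=\sum_kt_k\,g[U_k]$, with $|g[U_k]|\le\varepsilon$.

As $z$ has finite cost, $g[U]\ge-\sigma(U)$ for every cut. The saturated $U_k$
therefore contribute non-negative terms. If $U_k$ is unsaturated and
$t_k\ge\bar t+1$, then \eqref{eq:super} and Lemma~\ref{lem:mono} give
\begin{align*}
g[U_k]&\le q(\psi)-q(\psi-\one_{U_k})\\
&\le q((\bar t+1)\one_{U_k})-q(\bar t\one_{U_k})<-\varepsilon_0 .
\end{align*}
This is impossible when $\varepsilon\le\varepsilon_0$. So $t_k<\bar t+1$ for
every unsaturated $U_k$, and $\langle\psi,g\rangle\ge-C\varepsilon$ with
$C=(n-1)(\bar t+1)$. The last assertion follows from $q(\psi)\le V$ and from
$D(R)\to0$ as $R\to\infty$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{source} T.~Laurentin, P.~Coirault, E.~Moulay, A.~Lesage-Landry, and
J.~Le~Ny, ``Distributed combined space partitioning and network flow
optimization: an optimal transport approach,'' in \emph{Proc. 64th IEEE Conf.
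Decision and Control}, 2025. arXiv:2509.00279.

\bibitem{PC} G.~Peyr\'e and M.~Cuturi, ``Computational optimal transport,''
\emph{Found. Trends Mach. Learn.}, vol.~11, no.~5--6, 2019.

\bibitem{RockNet} R.~T. Rockafellar, \emph{Network Flows and Monotropic
Optimization}. Wiley, 1984.

\bibitem{BS} M.~Beiglb\"ock and W.~Schachermayer, ``Duality for Borel measurable
cost functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~363, no.~8, 2011.

\bibitem{Wolansky} G.~Wolansky, ``Semi-discrete optimal transport,''
arXiv:1911.04348, 2019.

\bibitem{CJP} G.~Crippa, C.~Jimenez, and A.~Pratelli, ``Optimum and equilibrium
in a transport problem with queue penalization effect,'' \emph{Adv. Calc. Var.},
vol.~2, no.~3, 2009.

\bibitem{BKfees} M.~Bansil and J.~Kitagawa, ``An optimal transport problem with
storage fees,'' arXiv:1905.01249, 2019.

\bibitem{KMT} J.~Kitagawa, Q.~M\'erigot, and B.~Thibert, ``Convergence of a
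Newton algorithm for semi-discrete optimal transport,'' \emph{J. Eur. Math.
Soc.}, vol.~21, no.~9, 2019.

\bibitem{Bansil} M.~Bansil, ``Computational semi-discrete optimal transport with
general storage fees,'' arXiv:2007.03830, 2020.

\bibitem{HS} D.~S. Hochbaum and J.~G. Shanthikumar, ``Convex separable
optimization is not much harder than linear optimization,'' \emph{J. ACM},
vol.~37, no.~4, 1990.

\bibitem{DM} R.~Duan and K.~Mehlhorn, ``A combinatorial polynomial algorithm for
the linear Arrow--Debreu market,'' \emph{Inform. Comput.}, vol.~243, 2015.

\bibitem{BGH} X.~Bei, J.~Garg, and M.~Hoefer, ``Ascending-price algorithms for
unknown markets,'' \emph{ACM Trans. Algorithms}, vol.~15, no.~3, 2019.

\bibitem{Murota} K.~Murota, \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{GV} F.~Granot and A.~F. Veinott, Jr., ``Substitutes, complements and
ripples in network flows,'' \emph{Math. Oper. Res.}, vol.~10, no.~3, 1985.

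\bibitem{BKstab} M.~Bansil and J.~Kitagawa, ``Quantitative stability in the
geometry of semi-discrete optimal transport,'' arXiv:2002.02022, 2020.

\bibitem{Gale} D.~Gale, ``A theorem on flows in networks,'' \emph{Pacific J.
Math.}, vol.~7, no.~2, 1957.

\bibitem{MLS} J.-E. Mart\'inez-Legaz and I.~Singer, ``Lexicographical separation
in $\R^n$,'' \emph{Linear Algebra Appl.}, vol.~90, 1987.

\bibitem{SZ} O.~Shamir and T.~Zhang, ``Stochastic gradient descent for non-smooth
optimization: Convergence results and optimal averaging schemes,'' in
\emph{Proc. 30th Int. Conf. Machine Learning}, 2013.

\bibitem{RockCA} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University
Press, 1970.

\bibitem{DWW} A.~Dvoretzky, A.~Wald, and J.~Wolfowitz, ``Relations among certain
ranges of vector measures,'' \emph{Pacific J. Math.}, vol.~1, no.~1, 1951.

\end{thebibliography}
\end{document}
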